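# Optimal Estimation of the Kernel Trace Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel trace distance between two probability distributions is the nuclear norm of the difference of their covariance operators in a feature space. We find, up to absolute constants, the minimax risk of estimating this distance from $n$ observations of each distribution, for every $n$ and every rate of decay of the spectra. Suppose the features are bounded and the tail sums of the eigenvalues are dominated by those of a probability vector $\lambda_1\ge\lambda_2\ge\dots$. Then the risk is of order $\sum_j\min\{\lambda_j,\sqrt{\lambda_j/(n\log(ej))}\}$. One estimator, a function of the Gram matrix with no tuning parameters, attains this rate for all $\lambda$ at once. The rate of the plug-in estimator is the same sum without the logarithm. The upper bound rests on a reduction to a scalar approximation problem through the tracial joint spectral measure of the two operators.

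## 1. Introduction

*The subject of this paper is how accurately two samples determine the trace distance between the covariance operators of their populations. The answer is an explicit sum over the spectrum, and it is the same whether or not the two operators commute.*

Let $\mathbb H$ be a separable infinite-dimensional Hilbert space and let $X,Y$ be random vectors in $\mathbb H$ with distributions $P,Q$. Their uncentered *covariance operators* are
$$\rho:=\mathbb E XX^*,\qquad \sigma:=\mathbb E YY^*.$$
The quantity to be estimated is the nuclear norm
$$D=D(P,Q):=\|\rho-\sigma\|_1 .$$

In kernel methods, $X$ and $Y$ are images of data points under a feature map. For a normalized kernel, $\rho$ and $\sigma$ are density operators that represent the two data distributions (Bach, 2023), and $D$ is the *kernel trace distance* of Castellanos, Korba, Mozharovskyi and Janati (2025). They proposed it as a more discriminative alternative to maximum mean discrepancy. It also measures learnability: for unit vectors and equally likely classes, $\frac12+\frac14D$ is the best accuracy of a classifier that assigns $x$ to the first class with probability $x^*Ex$, where $0\preccurlyeq E\preccurlyeq I$ (Helstrom, 1976).

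Castellanos et al. (2025) proved upper bounds for the plug-in estimator of $D$. To our knowledge, neither the optimal rate nor an estimator with a better rate has been known.

Much more is known when $X$ and $Y$ take values in an orthonormal basis, so that $D$ is the $\ell_1$-distance between two discrete distributions. On $d$ symbols, constant accuracy takes order $d/\log d$ observations (Valiant and Valiant, 2011). Jiao, Han and Weissman (2018) found the minimax rate $\sqrt{d/(n\log n)}$ for $n\gtrsim d/\log d$ and $\log n\lesssim\log d$. For a known second distribution $(q_j)$, they obtained the rate $\sum_j q_j\wedge\sqrt{q_j/(n\log n)}$ under growth conditions that keep it polynomially larger than $n^{-1/2}$. See also Hao and Orlitsky (2020) for distribution-dependent bounds on property estimation.

These estimators treat each symbol separately, according to its observed counts. In the general problem there are no symbols: $\rho$ and $\sigma$ have no common eigenbasis, and the eigenvectors of their small eigenvalues cannot be learned.

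### 1.1 Assumptions

The following is the only assumption needed for the risk bounds.

**Assumption 1 (Bounded features).** $\|X\|\le1$ and $\|Y\|\le 1$ almost surely. The data consist of two independent i.i.d. samples, $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_n$ from $Q$.

Minimax risks will be computed over classes described by a *profile*, that is, a nonincreasing nonnegative sequence $\lambda=(\lambda_j)_{j\ge1}$ with $\sum_j\lambda_j=1$.

**Assumption 2 (Spectral profile).** $P$ and $Q$ belong to the class $\mathcal P(\lambda)$ of distributions on the unit ball whose covariance operator $\Sigma$ has eigenvalues $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\dots$ satisfying
$$\sum_{j>k}\lambda_j(\Sigma)\le\sum_{j>k}\lambda_j,\qquad k=0,1,2,\dots\tag{1}$$

The left-hand side of (1) is the reconstruction error of principal component analysis with $k$ components. The uniform profile on $d$ points gives all covariance operators of rank at most $d$. Profiles $\lambda_j\propto j^{-\alpha}$ correspond to the capacity conditions of kernel learning. Our main result (Theorem 9) states that the minimax risk under Assumptions 1 and 2 is of order
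$$r_n(\lambda):=\sum_{j\ge1}\Big(\lambda_j\wedge\sqrt{\frac{\lambda_j}{n\log(ej)}}\Big),$$
with no restriction on $n$ or $\lambda$. As far as we know, this is new even in the commutative case. Since $\lambda_j\log(ej)\le\log(ej)/j\le1$, we always have $r_n(\lambda)\ge n^{-1/2}$.

### 1.2 Preliminaries and Notations

A real Hilbert space is identified with a subset of its complexification. The nuclear, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write
$$\Delta:=\rho-\sigma,\qquad S:=\rho+\sigma,\qquad V(u):=\operatorname{tr}\big(S(I+uS)^{-1}\big),\quad u\ge0 .$$
The risk bounds involve the functions
$$\varphi(x):=x\wedge\sqrt{\frac{x}{n\log(e+1/x)}},\qquad \psi(x):=x\wedge\sqrt{\frac{x}{n\log(en)}},\qquad x>0,$$
extended by zero to $x\le 0$. Both satisfy $f(sx)\le\sqrt s\,f(x)$ for $s\in[0,1]$, and both satisfy the hypotheses of the next lemma.

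**Lemma 1.** *Let $f$ be nondecreasing on $[0,\infty)$, with $0\le f(x)\le x$ and $f(x)/x$ nonincreasing. Then $f$ is subadditive, and (1) implies $\operatorname{tr}f(\Sigma)\le2\sum_jf(\lambda_j)$.*

**Proof.** Subadditivity follows from the monotonicity of $f(x)/x$. Since $f(x)\le f(x_0)(1+x/x_0)$ for all $x,x_0>0$, the least concave majorant $\tilde f$ of $f$ satisfies $f\le\tilde f\le2f$. On $[0,1]$, the function $\tilde f$ is a nonnegative mixture of the functions $x\mapsto x\wedge s$. For each of these,
$$\sum_j(\lambda_j\wedge s)=\min_{k\ge0}\Big(ks+\sum_{j>k}\lambda_j\Big),$$
which is monotone in the tail sums. ∎

### 1.3 Estimation Methods

The plug-in estimator is
$$\check D:=\|\hat\Delta\|_1,\qquad \hat\Delta:=\frac1n\sum_{i=1}^n(X_iX_i^*-Y_iY_i^*).$$
Our estimator uses $\hat\Delta$ only for a smooth part of the absolute value function. It has three ingredients.

*The smooth part.* For a function $f$ on $\mathbb R$ put
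$$\mathcal Hf(x):=\int_0^1f(sx)\,\frac{1-s}{s}\,ds,\qquad\text{and let}\qquad h(x):=\frac1\pi\int_{|\omega|\le\sqrt n}\frac{1-\cos\omega x}{\omega^2}\,d\omega .$$

*Ordered products.* For $a\in\mathbb C$ let
$$B_i(a):=I-\frac2n\big(aX_iX_i^*+\bar aY_iY_i^*\big).$$
Let $w_k:=\frac2n\mathbb P\{N>k\}$, where $N$ is Poisson with mean $n/2$. Define
$$\hat C(a):=\sum_{k=1}^nw_k\operatorname{tr}\big(I-B_1(a)\cdots B_k(a)\big),\qquad \hat G(a):=\int_0^1\hat C(sa)\,\frac{ds}{s}.$$
Both are polynomials in $a,\bar a$ without constant term.

*Extrapolation weights.* With $T_m$ the Chebyshev polynomial of degree $m$, define the coefficients $\gamma_{ml}$ by
$$F_m(z):=z\,\frac{1-T_m(2z-1)}{2m^2(1-z)}=\sum_{l=1}^m\gamma_{ml}z^l .$$
For $2z-1=\cos\theta$ we have the Fejér form $F_m(z)=z\sin^2(m\theta/2)/(m^2\sin^2(\theta/2))$. All zeros of $F_m$ lie in $[0,1]$, so its coefficients alternate in sign and $\sum_l|\gamma_{ml}|=|F_m(-1)|$. Using $|T_m(-3)|\le6^m$, we get
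$$\sum_l\gamma_{ml}=1,\qquad\sum_l|\gamma_{ml}|\le\frac{6^m}{m^2},\qquad 0\le F_m(z)\le1\wedge\frac{z}{m^2(1-z)}\quad(0\le z\le1).\tag{2}$$

Let $A:=12^{16}$; we do not try to optimize constants. Put $u_1:=0$ and $u_m:=A^m$ for $m\ge2$. Let $M$ be the largest index with $u_M\le\sqrt n/4$, so that
$$M\asymp\log(en),\qquad 6^M\lesssim n^{1/32}.\tag{3}$$
For $1\le l\le m\le M$ and $y\in\mathbb R$ set
$$t_{ml}:=\frac{4m}{nl},\qquad a_{ml}(y):=\frac1{t_{ml}+iy}.$$

The estimator is
$$\hat D:=2\operatorname{tr}(\mathcal Hh)(\hat\Delta)+\frac2\pi\operatorname{Re}\int_{|y|\le n^{-1/2}}\sum_{m=1}^M\sum_{l=1}^m\gamma_{ml}\Big[\hat G\big(a_{ml}(y)+u_m\big)-\mathbf 1_{\{m<M\}}\hat G\big(a_{ml}(y)+u_{m+1}\big)\Big]dy.\tag{4}$$

All traces can be computed in the span of the $2n$ observations, so $\hat D$ is a continuous function of their Gram matrix. The first term requires the eigenvalues of a matrix of size at most $2n$. The second is a linear combination of the coefficients of $\hat C$, with weights that depend only on $n$. These coefficients are found by multiplying $n$ matrix polynomials, in a number of arithmetic operations polynomial in $n$.

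### 1.4 Tracial Joint Spectral Measures

The following theorem replaces the missing common eigenbasis.

**Theorem 2 (Heinävaara, 2025).** *For any Hermitian matrices $\rho,\sigma$ of the same size there is a positive measure $\mu$ on $\mathbb R^2$ with the following property. For every measurable $f$ such that $f(x)/x$ is locally integrable, and all real $a,b$,*
$$\operatorname{tr}(\mathcal Hf)(a\rho+b\sigma)=\int f(ap+bq)\,\mu(dp,dq).$$

We record its consequences for covariance operators in a finite-dimensional space. Any mass of $\mu$ at the origin plays no role and is discarded. The choices $f(x)=x_-$ and $f(x)=(x-1)_+$ show that $\mu$ is concentrated on $[0,1]^2$. The choice $f(x)=|x|$ gives
$$D=2\int|p-q|\,d\mu,\qquad\int(p+q)\,d\mu=\tfrac12\operatorname{tr}S\le1.\tag{5}$$
If $f\ge0$ and $f(sx)\le\sqrt sf(x)$ for $s\in[0,1]$, then $\mathcal Hf\le2f$, and hence
$$\int f(p)\,d\mu\le2\operatorname{tr}f(\rho),\qquad\int f(q)\,d\mu\le2\operatorname{tr}f(\sigma).\tag{6}$$
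Finally, $f(x)=x^k$ with $k\ge1$ gives $\operatorname{tr}(a\rho+b\sigma)^k=k(k+1)\int(ap+bq)^kd\mu$. This is an identity between polynomials, so it holds for complex $a,b$ as well. Summing the exponential series, we obtain for $a\in\mathbb C$
$$G(a):=\int\big(1-e^{-ap-\bar aq}\big)d\mu=\int_0^1C(sa)\frac{ds}s,\qquad C(a):=\int_0^1\operatorname{tr}\big(I-e^{-r(a\rho+\bar a\sigma)}\big)dr.\tag{7}$$

Section 2 proves the minimax lower bound. Section 3.1 shows that $\hat G(a)$ is an accurate estimator of $G(a)$ on a disc of diameter $n/2$. Section 3.2 approximates $|p-q|$ using exponentials with parameters in this disc. Section 3.3 combines the two results and compares $\hat D$ with the plug-in estimator.

## 2. Minimax Lower Bounds

We use the method of two fuzzy hypotheses (Tsybakov, 2009), which was applied to the absolute value by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Jiao, Han and Weissman (2018). In those papers the priors come from duality with best approximation. Here one explicit pair of priors, suitably rescaled, serves all eigenvalues at once. Their indistinguishability is proved by shifting a contour. For other complex-analytic constructions of priors, see Polyanskiy and Wu (2019).

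**Theorem 3.** *For every $n\ge1$ and every profile $\lambda$,*
$$\inf_{\tilde D}\ \sup_{P,Q\in\mathcal P(\lambda)}\mathbb E\,|\tilde D-D(P,Q)|\gtrsim r_n(\lambda),$$
*where the infimum is over all estimators. The bound holds already for one fixed $Q$ and for distributions supported on $\{0,e_1,e_2,\dots\}$, where $(e_j)$ is an orthonormal sequence.*

**Proof.** The priors are supplied by the following lemma.

**Lemma 4.** *There are probability distributions $\nu_0,\nu_1$ on $\mathbb R$, with finite fourth moments and the same first two moments, such that*
$$\beta:=\int|x|\,d\nu_1-\int|x|\,d\nu_0>0 .$$
*Moreover, for all $q\ge0$ and $v,\delta>0$, the mixtures of the Poisson distributions with mean $v(\sqrt q+\delta x)^2$ over $x\sim\nu_0$ and over $x\sim\nu_1$ are at total variation distance $\lesssim\exp(-1/(8v\delta^2))$.*

**Proof.** Let $k(z):=e^{iz}(1-iz)^{-6}$. This function is analytic in the closed upper half-plane, where
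$$|k(x+iy)|\le e^{-y}(1+x^2)^{-3}.$$
Let $K:=\operatorname{Re}k$ on the real line. Moving the line of integration to $\operatorname{Im}z=y$ and letting $y\to\infty$ shows that $\int x^jK(x)dx=0$ for $j=0,1,2$.

Let $\nu_0,\nu_1$ have densities $K_+/c_0$ and $K_-/c_0$, where $c_0:=\int K_+=\int K_-$. They have the stated moments. The function $K$ is even, and rotating the positive half-line to the imaginary axis gives
$$\int|x|K(x)\,dx=2\operatorname{Re}\int_0^\infty xk(x)\,dx=-2\int_0^\infty\frac{se^{-s}}{(1+s)^6}\,ds<0 .$$
Thus $\beta>0$.

For a set $J$ of nonnegative integers put
$$F(z):=\sum_{j\in J}e^{-vw^2}\frac{(vw^2)^j}{j!},\qquad w:=\sqrt q+\delta z .$$
The function $F$ is entire and real on the real line, and
$$|F(x+iy)|\le e^{v(|w|^2-\operatorname{Re}w^2)}=e^{2v\delta^2y^2}.$$
The probabilities of $J$ under the two mixtures differ by $c_0^{-1}|\operatorname{Re}\int kF|$. After moving the line of integration to $\operatorname{Im}z=y$, this is $\lesssim e^{-y+2v\delta^2y^2}$. Take $y=1/(4v\delta^2)$. ∎

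We return to the theorem. First take $Y=0$, and let $X=e_1$ with probability $\frac12$ or $\frac12+\frac1{4\sqrt n}$, and $X=0$ otherwise. These distributions belong to every class $\mathcal P(\lambda)$, and Le Cam's two-point bound shows that the risk is $\gtrsim n^{-1/2}$. We may therefore assume that $r_n(\lambda)\ge C_0n^{-1/2}$ for a large absolute constant $C_0$.

*Construction.* Let $\kappa\in(0,1)$ be a small absolute constant, chosen before $C_0$. Under prior $i\in\{0,1\}$, let $\zeta_1,\zeta_2,\dots$ be i.i.d. with distribution $\nu_i$, and write $\mathbb E_i$ for the expectation. Let $m_2:=\mathbb E_i\zeta_1^2$. Put
$$q_j:=\frac{\lambda_{2j}}8,\qquad\delta_j:=\kappa\Big(\sqrt{q_j}\wedge\frac1{\sqrt{n\log(ej)}}\Big),\qquad p_j:=(\sqrt{q_j}+\delta_j\zeta_j)^2 .$$
Let $U:=1+\sum_jp_j$. Its mean $\bar U$ is the same under both priors, and $1\le\bar U\le2$ for small $\kappa$.

Under $P$, let $X=e_j$ with probability $p_j/U$ and $X=0$ with probability $1/U$. Under $Q$, let $Y=e_j$ with probability $q_j/\bar U$ and $Y=0$ otherwise. Then $Q$ is nonrandom and belongs to $\mathcal P(\lambda)$.

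*Membership in the class.* Sample means of an i.i.d. sequence form a reverse martingale. By Doob's maximal inequality, with probability at least $1-\kappa^2m_2\ge0.95$,
$$\sum_{j\le k}(1+\kappa^2\zeta_j^2)\le2k\qquad\text{for all }k.$$
On this event, summation by parts gives $\sum_jb_j(1+\kappa^2\zeta_j^2)\le2\sum_jb_j$ for every nonincreasing nonnegative sequence $(b_j)$. Take $b_j=q_{j\vee(k+1)}$ and use $p_j\le2q_j(1+\kappa^2\zeta_j^2)$. For every $k\ge0$ we get
$$\sum_{j>k}p_j\le4\Big(kq_{k+1}+\sum_{j>k}q_j\Big)=\frac12\Big(k\lambda_{2k+2}+\sum_{j>k}\lambda_{2j}\Big)\le\sum_{j>k}\lambda_j .$$
Hence $P\in\mathcal P(\lambda)$ with probability at least $0.95$.

*Separation.* Let $\Theta:=\sum_j|p_j-q_j|$ and $\Gamma:=\sum_j\delta_j\sqrt{q_j}$. The terms of $r_n(\lambda)$ are nonincreasing and the first is at most $n^{-1/2}$. Therefore
$$\Gamma\ge\frac\kappa{16}\big(r_n(\lambda)-n^{-1/2}\big)\gtrsim r_n(\lambda).$$
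We have $p_j-q_j=2\delta_j\sqrt{q_j}\,\zeta_j+\delta_j^2\zeta_j^2$ and $\delta_j^2\le\kappa\delta_j\sqrt{q_j}$. For small $\kappa$, it follows that
$$\eta:=\frac{\mathbb E_1\Theta-\mathbb E_0\Theta}{\bar U}\ge(\beta-\kappa m_2)\Gamma\gtrsim r_n(\lambda).$$
Under either prior, the variances of $\Theta$ and $U$ are $\lesssim\sum_j\delta_j^2q_j\le1/n$. Moreover, $|D-\Theta/\bar U|\le|U-\bar U|$. If $C_0$ is large, Chebyshev's inequality shows that under prior $i$, with probability at least $0.95$,
$$|D-\mathbb E_i\Theta/\bar U|\le\eta/4 .$$

*Indistinguishability.* Given $(p_j)$, let $N_0,N_1,\dots$ be independent Poisson variables with means $10n,10np_1,10np_2,\dots$. Their sum is at least $n$ with probability at least $0.99$. On that event, list $N_0$ zeros and $N_j$ copies of each $e_j$ in random order. The first $n$ entries form an i.i.d. sample from $P$.

Under either prior the counts are independent. By Lemma 4, the total variation distance between the two marginal distributions of the data is at most
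$$0.02+C\sum_{j\ge1}(ej)^{-1/(80\kappa^2)}$$
with an absolute constant $C$. This is at most $0.1$ for small $\kappa$.

Suppose now that an estimator satisfies $\mathbb P\{|\tilde D-D|\ge\eta/4\}\le0.1$ throughout the class. Comparing $\tilde D$ with the midpoint of $\mathbb E_0\Theta/\bar U$ and $\mathbb E_1\Theta/\bar U$ gives a test between the priors with both error probabilities at most $0.2$. This contradicts the total variation bound. So every estimator has maximal risk at least $\eta/40\gtrsim r_n(\lambda)$. ∎

## 3. Extrapolation of Ordered Products: Risk Bounds and Optimality

We now analyze the estimator (4). Until the last step of the proof of Theorem 8, the observations are assumed to lie in a finite-dimensional space, so that Theorem 2 applies. None of the bounds depends on the dimension of that space.

### 3.1 Error Bounds for Ordered Products

The coefficients of $\hat C$ are two-sample versions of the sums over increasing cycles that Kong and Valiant (2017) introduced to estimate spectral moments. We bound the variance of their generating function directly. This is possible on the disc
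$$\mathbb D_n:=\{a\in\mathbb C:\ 2|a|^2\le n\operatorname{Re}a\},$$
which has the segment $[0,n/2]$ as a diameter.

**Theorem 5.** *Under Assumption 1, for all $a\in\mathbb D_n$,*
$$\mathbb E|\hat G(a)-G(a)|\lesssim|a|\Big(\sqrt{\frac{V(\operatorname{Re}a)}n}+e^{-n/6}\Big).$$

**Proof.** Write $\alpha:=2a/n$, $u:=\operatorname{Re}a$, $Z:=a\rho+\bar a\sigma$, $B_i:=B_i(a)$ and $B:=\mathbb EB_i=I-\frac2nZ$. Since $(xx^*)^2\preccurlyeq xx^*$ for $\|x\|\le1$, and $|\alpha|^2\le\operatorname{Re}\alpha$,
$$B_i^*B_i\preccurlyeq I-2(\operatorname{Re}\alpha-|\alpha|^2)(X_iX_i^*+Y_iY_i^*)\preccurlyeq I .$$
So all $B_i$ are contractions, and so is $B$.

*Bias.* The weights satisfy
$$w_k=\int_0^1e^{-rn/2}\frac{(rn/2)^k}{k!}\,dr,\qquad k\ge0.$$
They are nonincreasing, bounded by $2/n$, and sum to one. Since $e^{-rZ}=e^{-rn/2}e^{rnB/2}$, we have $C(a)=\sum_{k\ge1}w_k\operatorname{tr}(I-B^k)$. By independence, $\mathbb E\hat C(a)$ is the sum of the first $n$ terms of this series.

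For the remaining terms, $|\operatorname{tr}(I-B^k)|\le k\|I-B\|_1\le4k|a|/n$. Markov's inequality for $2^N$ gives $w_k\le\frac2n2^{-k}e^{n/2}$. Therefore
$$|\mathbb E\hat C(a)-C(a)|\lesssim|a|e^{-n/6}.\tag{8}$$

*Variance.* Telescoping each difference $B_1\cdots B_k-B^k$ gives
$$\hat C(a)-\mathbb E\hat C(a)=-\sum_{i=1}^n\operatorname{tr}\big((B_i-B)L_iB_1\cdots B_{i-1}\big),\qquad L_i:=\sum_{k=i}^nw_kB^{k-i}.$$
The summands are martingale differences. For $\|x\|\le1$ we have $|x^*L_iB_1\cdots B_{i-1}x|\le\|L_i^*x\|$. As $X_i$ and $Y_i$ are independent, the variance of the $i$th summand is at most
$$|\alpha|^2\big(\mathbb E\|L_i^*X\|^2+\mathbb E\|L_i^*Y\|^2\big)=|\alpha|^2\operatorname{tr}(SL_iL_i^*).$$

Averaging over the length $k$ of the product makes $L_i$ comparable to a resolvent. Indeed, $\|L_i\|\le1$, and
$$(I-B)L_i=w_iI-\sum_{k=i}^{n-1}(w_k-w_{k+1})B^{k-i+1}-w_nB^{n-i+1}$$
has norm at most $2w_i\le4/n$. Since $Z=\frac n2(I-B)$, this gives $\|(I+Z)L_i\|\le3$. Also,
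$$(I+Z)^*(I+Z)=I+2uS+Z^*Z\succcurlyeq I+uS .$$
It follows that
$$L_iL_i^*\preccurlyeq9\big((I+Z)^*(I+Z)\big)^{-1}\preccurlyeq9(I+uS)^{-1}.$$
Summing over $i$,
$$\mathbb E|\hat C(a)-\mathbb E\hat C(a)|^2\le\frac{36|a|^2V(u)}n.\tag{9}$$

For $s\in(0,1]$ we have $sa\in\mathbb D_n$ and $V(su)\le V(u)/s$. Apply (8) and (9) at $sa$ and integrate against $ds/s$. By (7), this proves the theorem. ∎

### 3.2 Approximation Bounds

Let
$$\chi_m(s):=e^{-u_ms}-e^{-u_{m+1}s}\quad(m<M),\qquad\chi_M(s):=e^{-u_Ms}.$$
These functions are nonnegative on $[0,\infty)$ and sum to one. The scalar counterpart of (4) is
$$g(p,q):=h(p-q)+\frac1\pi\operatorname{Re}\int_{|y|\le n^{-1/2}}\sum_{m=1}^M\chi_m(p+q)\sum_{l=1}^m\gamma_{ml}\Big(1-e^{-a_{ml}(y)p-\overline{a_{ml}(y)}q}\Big)dy.\tag{10}$$

As the proof below shows, the inner sum extrapolates the mean of a scalar plug-in estimator in the sample size. The factors $\chi_m$ select an extrapolation order of about $\log(1/(p+q))$, capped at $M$. Combining plug-in estimators of different sample sizes is the idea of the jackknife. See Jiao and Han (2020) for the binomial model, and Koltchinskii (2024) and Chen, Li, Tian and Zhu (2026) for functionals of Gaussian covariances.

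**Theorem 6.** *For all $p,q\in[0,1]$,*
$$\big|g(p,q)-|p-q|\big|\lesssim\varphi(p+q)\tag{11}$$
*and*
$$\big|g(p,q)-|p-q|\big|\lesssim\psi(q)+n^{-15/32}(p+q).\tag{12}$$

**Proof.** Fix $p,q$, and put $s:=p+q$ and $x:=p\wedge q$. We may assume $s>0$. For $t\ge0$ define
$$d_t:=\frac1\pi\int_{\mathbb R}\operatorname{Re}\Big[1-\exp\Big(-\frac p{t+iy}-\frac q{t-iy}\Big)\Big]dy .$$
The substitution $\omega=1/y$ shows that $d_0=|p-q|$. It also shows that the part of the integral $d_0$ over $|y|>n^{-1/2}$ equals $h(p-q)$.

The next lemma states that the error of $d_t$ is a completely monotone function of $1/t$.

**Lemma 7.** *Let $\varepsilon(v):=d_{1/(2v)}-|p-q|$ for $v>0$. There is a positive measure $\Lambda$ on $[0,\infty)$ such that*
$$\varepsilon(v)=\int e^{-v\xi}\Lambda(d\xi)\le2x\wedge\sqrt{2x/v}.$$

**Proof.** Let $N_1,N_2$ be independent Poisson variables with means $vp,vq$, and let $W:=N_1-N_2$. Put $t=1/(2v)$ and substitute $y=t\cot(\theta/2)$, $0<\theta<2\pi$. Then $1/(t+iy)=v(1-e^{i\theta})$, so the exponential in the definition of $d_t$ equals $\mathbb Ee^{i\theta W}$. Thus
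$$d_t=\frac t\pi\,\mathbb E\int_0^{2\pi}\frac{1-\cos\theta W}{1-\cos\theta}\,d\theta=\frac{\mathbb E|W|}v .$$

In particular, $\varepsilon(v)\le p+q-|p-q|=2x$. If $p\ge q$, then $\varepsilon(v)=2\mathbb E(N_2-N_1)_+/v$. This expression is nonincreasing in $p$, and at $p=q$ it equals $\mathbb E|W|/v\le\sqrt{2q/v}$. By symmetry, $0\le\varepsilon(v)\le\sqrt{2x/v}$ in all cases.

If $N$ is Poisson with mean proportional to $v$, then $v\frac d{dv}\mathbb Ef(N)=\mathbb E\,N(f(N)-f(N-1))$. Hence
$$v\frac d{dv}\mathbb E|W|=\mathbb E\big[N_1(|W|-|W-1|)+N_2(|W|-|W+1|)\big]=\mathbb E|W|-2\,\mathbb E N_1\mathbf 1_{\{W=0\}} .$$
Consequently,
$$-\varepsilon'(v)=2pq\,e^{-vs}\sum_{k\ge0}\frac{(v^2pq)^k}{k!\,(k+1)!}=\frac{4pq}\pi\int_0^\pi e^{-v\xi(\theta)}\sin^2\theta\,d\theta,$$
where $\xi(\theta):=p+q-2\sqrt{pq}\cos\theta\ge0$. The last equality uses the moments of the semicircle law,
$$\frac2\pi\int_0^\pi(2\cos\theta)^{2k}\sin^2\theta\,d\theta=\frac{(2k)!}{k!\,(k+1)!}.$$
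Integrating from $v$ to $\infty$ proves the representation. Here $\Lambda$ is the image of the measure $\frac{4pq\sin^2\theta}{\pi\xi(\theta)}d\theta$ under $\theta\mapsto\xi(\theta)$. ∎

*Extrapolation of order $m$.* By Lemma 7 and (2),
$$\varepsilon_m:=\sum_l\gamma_{ml}\,d_{t_{ml}}-|p-q|=\int F_m\big(e^{-n\xi/(8m)}\big)\Lambda(d\xi).$$
Let $\tau:=8/(nm)$. The last bound in (2), together with $e^r-1\ge r$, gives
$$0\le F_m\big(e^{-n\xi/(8m)}\big)\le1\wedge\frac\tau\xi\le\frac{2\tau}{\tau+\xi}=2\int_0^\infty e^{-r}e^{-r\xi/\tau}dr .$$
Since $\Lambda$ is positive,
$$0\le\varepsilon_m\le2\int_0^\infty e^{-r}\varepsilon(r/\tau)\,dr\lesssim x\wedge\sqrt{\frac x{nm}} .$$

*Mixing the orders.* Let $g^*:=\sum_m\chi_m(s)\sum_l\gamma_{ml}d_{t_{ml}}$. For $1\le k\le M$ we have $\sum_{m<k}\chi_m(s)=1-e^{-u_ks}\le1\wedge A^ks$. Therefore
$$0\le g^*-|p-q|\lesssim\Big(x\wedge\sqrt{\frac x{nk}}\Big)+(1\wedge A^ks)\Big(s\wedge\sqrt{\frac sn}\Big).\tag{13}$$

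We first bound the right-hand side by a multiple of $\varphi(s)$. If $s<n^{-2}$, it is $\lesssim s\lesssim\varphi(s)$. If $s\ge n^{-2}$, choose
$$k=M\wedge\Big\lceil\frac{\log(e+1/s)}{2\log A}\Big\rceil .$$
By (3), $k\asymp\log(e+1/s)$. Also $A^ks\lesssim\sqrt s\lesssim1/\sqrt{\log(e+1/s)}$, because $s\le2$. So both terms in (13) are $\lesssim\varphi(s)$.

Alternatively, for any $s$, choose $k=M\wedge\lceil\log(en)/(16\log A)\rceil$. Then $k\asymp\log(en)$ and $A^k\lesssim n^{1/16}$. Using $1\wedge A^ks\le\sqrt{A^ks}$, we find that (13) is $\lesssim\psi(q)+n^{-15/32}s$. Thus (11) and (12) hold with $g^*$ in place of $g(p,q)$.

*Passing from $g^*$ to $g$.* The number $g(p,q)$ is obtained from $g^*$ by replacing each $t_{ml}$ with $0$ in the region $|y|>n^{-1/2}$. The function $e^{-z}$ is $1$-Lipschitz on $\operatorname{Re}z\ge0$, and $|(t+iy)^{-1}-(iy)^{-1}|\le t/y^2$. Using (2) and $t_{ml}\le4m/n$, we get
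$$|g(p,q)-g^*|\lesssim\frac s{\sqrt n}\sum_m6^m\chi_m(s).$$
The sum is at most $6^M\lesssim n^{1/32}$. It is also at most
$$6+\sum_{m\ge2}2^{-m}u_m^{1/16}e^{-u_ms}\lesssim s^{-1/16}.$$
Hence
$$|g(p,q)-g^*|\lesssim\big(n^{-15/32}s\big)\wedge\big(n^{-1/2}s^{15/16}\big)\lesssim\varphi(s),$$
which completes the proof of both bounds. ∎

### 3.3 Optimality Properties of the Estimator $\hat D$

The first result holds for every pair of distributions on the unit ball. Its second bound involves only one of the two operators.

**Theorem 8.** *Under Assumption 1,*
$$\mathbb E|\hat D-D|\lesssim\operatorname{tr}\varphi(\rho)+\operatorname{tr}\varphi(\sigma)+n^{-1/2}\tag{14}$$
*and*
$$\mathbb E|\hat D-D|\lesssim\operatorname{tr}\psi(\sigma)+n^{-0.46}.\tag{15}$$

**Proof.** Let $\Phi:=\operatorname{tr}\varphi(\rho)+\operatorname{tr}\varphi(\sigma)$. Let $D^*$ be the right-hand side of (4) with $\Delta$ and $G$ in place of $\hat\Delta$ and $\hat G$.

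*The deterministic error.* By Theorem 2, $\operatorname{tr}(\mathcal Hh)(\Delta)=\int h(p-q)d\mu$. By (7),
$$G(a+u_m)-\mathbf 1_{\{m<M\}}G(a+u_{m+1})=\int\Big(\mathbf 1_{\{m=M\}}-\chi_m(p+q)e^{-ap-\bar aq}\Big)d\mu .$$
Since $\sum_l\gamma_{ml}=1$ and $\sum_m\chi_m=1$, comparison with (10) shows that $D^*=2\int g\,d\mu$. Fubini's theorem applies because, for fixed $n$, all integrands are bounded by a multiple of $p+q$.

The measure $\mu$ is positive, so the bounds of Theorem 6 can be integrated against it. With (5), (6) and the subadditivity of $\varphi$, this gives
$$|D^*-D|\lesssim\Phi,\qquad|D^*-D|\lesssim\operatorname{tr}\psi(\sigma)+n^{-15/32}.\tag{16}$$

*The smooth part.* We have $h'(x)=\frac2\pi\int_0^{\sqrt nx}\frac{\sin\omega}\omega d\omega$, so $|h'|\le2$ and $|h''|\le\sqrt n$. Thus $f:=\mathcal Hh$ satisfies $|f'|\le1$ and $|f''|\le\sqrt n$.

Let $(\theta_i,v_i)$ and $(\hat\theta_j,\hat v_j)$ be the eigenvalues and orthonormal eigenvectors of $\Delta$ and $\hat\Delta$. Then
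$$\operatorname{tr}\big[f(\hat\Delta)-f(\Delta)-f'(\Delta)(\hat\Delta-\Delta)\big]=\sum_{i,j}|v_i^*\hat v_j|^2\big[f(\hat\theta_j)-f(\theta_i)-f'(\theta_i)(\hat\theta_j-\theta_i)\big].$$
The absolute value of this sum is at most $\frac12\sqrt n\,\|\hat\Delta-\Delta\|_2^2$. Both $\mathbb E\|\hat\Delta-\Delta\|_2^2$ and the variance of the centered term $\operatorname{tr}(f'(\Delta)(\hat\Delta-\Delta))$ are at most $2/n$. Therefore
$$\mathbb E|\operatorname{tr}f(\hat\Delta)-\operatorname{tr}f(\Delta)|\le3n^{-1/2}.\tag{17}$$

*The ordered products.* Let $b=a_{ml}(y)+u$ be one of the arguments of $\hat G$ that occur in (4), so that $u_m\le u\le\sqrt n/4$. Since $t_{ml}\ge4/n$, both $2a_{ml}(y)$ and $2u$ belong to $\mathbb D_n$. By convexity, $b\in\mathbb D_n$, and in particular $|b|\le n/2$.

Put $z:=\sqrt n\,|t_{ml}+iy|$. For $|y|\le n^{-1/2}$,
$$\sqrt n|y|\le z\le1+\frac{4M}{\sqrt n}\lesssim1,\qquad|b|\lesssim\frac{\sqrt n}z,\qquad\operatorname{Re}b\ge u_m+z^{-2}\gtrsim\frac{A^{m/2}}z .$$
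For $m=1$, the last inequality uses $z\lesssim1$. Theorem 5 gives
$$\mathbb E|\hat G(b)-G(b)|\lesssim z^{-1}\sqrt{V(\operatorname{Re}b)}+ne^{-n/6}.\tag{18}$$
By (2) and (3), the exponentially small terms contribute $\lesssim n^{-1/2}$ to the error of (4) in total.

For $0<v\le n$ and $0\le x\le1$,
$$v^{1/4}\frac x{1+vx}\le x^{3/4}\wedge n^{1/4}x\lesssim\sqrt n\,\varphi(x).$$
Since $S\succcurlyeq\rho$ and $S\succcurlyeq\sigma$, it follows that
$$V(v)\le\operatorname{tr}\big(\rho(I+v\rho)^{-1}\big)+\operatorname{tr}\big(\sigma(I+v\sigma)^{-1}\big)\lesssim\sqrt n\,\Phi\,v^{-1/4}.$$
Recall that $A^{1/16}=12$. The first term of (18) is therefore $\lesssim(\sqrt n\,\Phi)^{1/2}12^{-m}z^{-7/8}$. Its total contribution to the error of (4) is at most a constant times
$$(\sqrt n\,\Phi)^{1/2}\sum_m\frac{6^m}{12^m}\int_{|y|\le n^{-1/2}}(\sqrt n|y|)^{-7/8}dy\lesssim\big(\Phi\,n^{-1/2}\big)^{1/2}\le\Phi+n^{-1/2}.$$
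Together with (16) and (17), this proves (14).

For (15), use $V\le2$ in (18) instead. Since $t_{ml}\ge4/n$, the integral of $z^{-1}$ over $|y|\le n^{-1/2}$ is $\lesssim n^{-1/2}\log(en)$. The total contribution is then $\lesssim6^Mn^{-1/2}\log(en)\lesssim n^{-0.46}$.

*Infinite dimension.* Apply the bounds just proved to $\Pi_dX$ and $\Pi_dY$, where $\Pi_d$ are finite-rank orthogonal projections increasing to $I$. Compression does not increase eigenvalues, so the right-hand sides of (14) and (15) do not increase. As $d\to\infty$, we have $\|\Pi_d\Delta\Pi_d\|_1\to D$. The estimators converge to $\hat D$ because the Gram matrices converge. Fatou's lemma completes the proof. ∎

We can now identify the minimax risk and the maximal risk of the plug-in estimator. The upper bound for $\check D$ below is a truncated form of the bound $\operatorname{tr}\sqrt{\rho/n}$, a version of which was used by Banchi, Pereira and Pirandola (2021) to control the generalization error of quantum classifiers.

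**Theorem 9.** *For every $n\ge1$ and every profile $\lambda$,*
$$\inf_{\tilde D}\sup_{P,Q\in\mathcal P(\lambda)}\mathbb E|\tilde D-D|\ \asymp\sup_{P,Q\in\mathcal P(\lambda)}\mathbb E|\hat D-D|\ \asymp\ \sum_{j\ge1}\Big(\lambda_j\wedge\sqrt{\frac{\lambda_j}{n\log(ej)}}\Big),\tag{19}$$
*whereas*
$$\sup_{P,Q\in\mathcal P(\lambda)}\mathbb E|\check D-D|\ \asymp\ \sum_{j\ge1}\Big(\lambda_j\wedge\sqrt{\frac{\lambda_j}n}\Big).\tag{20}$$

**Proof.** Since $\lambda_j\le1/j$, we have $\log(e+1/\lambda_j)\ge\frac12\log(ej)$, and so $\sum_j\varphi(\lambda_j)\lesssim r_n(\lambda)$. Bound (14), Lemma 1 and the inequality $n^{-1/2}\le r_n(\lambda)$ show that the maximal risk of $\hat D$ is $\lesssim r_n(\lambda)$. With Theorem 3, this gives (19).

For the upper bound in (20), let $R:=n^{-1}\sum_iX_iX_i^*-\rho$. Let $v_j$ be the eigenvectors of $\rho$, and let $\Pi$ project onto those with $\lambda_j(\rho)>1/n$. Then
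$$\|R\|_1\le2\|R\Pi\|_1+\|\Pi^\perp R\Pi^\perp\|_1\le2\sum_{j:\lambda_j(\rho)>1/n}\|Rv_j\|+\|\Pi^\perp R\Pi^\perp\|_1 .$$
Here $\mathbb E\|Rv_j\|^2\le\lambda_j(\rho)/n$, and the mean of the last term is at most $2\operatorname{tr}(\Pi^\perp\rho)$. The same holds for the second sample. Now apply Lemma 1 to $x\wedge\sqrt{x/n}$.

For the lower bound, let $P=Q$ put mass $\lambda_j/2$ on $e_j$ and mass $1/2$ on $0$. Then $D=0$ and $\check D=n^{-1}\sum_j|W_j|$, where $W_j$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $b_j\asymp n\lambda_j$, and $\mathbb EW_j^4\le b_j+3b_j^2$. Hölder's inequality gives
$$\mathbb E|W_j|\ge\frac{b_j}{\sqrt{1+3b_j}}\gtrsim n\lambda_j\wedge\sqrt{n\lambda_j}.\qquad∎$$

**Remark 10.** If $r_n(\lambda)\ge n^{-0.46}$, then (19) remains true when only $Q$ is required to belong to $\mathcal P(\lambda)$ and $P$ is any distribution on the unit ball. This covers the comparison of an arbitrary generative model with a reference population. It follows from (15), Lemma 1 and the bound $\sum_j\psi(\lambda_j)\lesssim r_n(\lambda)$. To check the last bound, use $\log(ej)\lesssim\log(en)$ for $j\le n^2$, and $n\lambda_j\log(ej)\lesssim1$ for $j>n^2$.

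**Remark 11.** By monotone convergence, the rate $n^{-1/2}$ is attainable over $\mathcal P(\lambda)$ if and only if
$$\sum_j\sqrt{\frac{\lambda_j}{\log(ej)}}<\infty .$$
The plug-in estimator attains it if and only if $\sum_j\sqrt{\lambda_j}<\infty$. The profile $\lambda_j\propto(j\log(ej))^{-2}$ satisfies the first condition but not the second.

**Remark 12.** The classes $\mathcal P(\lambda)$ restrict only the norms of the features and the spectra. For a particular kernel, further structure of its feature map may allow faster rates, and Theorem 9 does not address that question. For the usual profiles and $n\ge2$, it gives the following rates, with constants that may depend on $\alpha$.

| Profile | Minimax rate, attained by $\hat D$ | Rate of the plug-in estimator |
|---|---|---|
| $\lambda_j\propto j^{-\alpha}$, $1<\alpha<2$ | $(n\log n)^{-(1-1/\alpha)}$ | $n^{-(1-1/\alpha)}$ |
| $\lambda_j\propto j^{-2}$ | $\sqrt{(\log n)/n}$ | $(\log n)/\sqrt n$ |
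| $\lambda_j\propto j^{-\alpha}$, $\alpha>2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| uniform on $d$ points | $1\wedge\sqrt{d/(n\log(ed))}$ | $1\wedge\sqrt{d/n}$ |
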